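# When Is Inventory Control Easier than Reinforcement Learning? A Dichotomy for Supply Networks under Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single store with non-stationary demand, a $T$-period policy can be learned from $N$ trajectories with a cost gap of order $T/\sqrt N$. This is a factor $\sqrt T$ below the rate for general Markov decision processes. We determine which lost-sales supply networks share this advantage. We allow any topology, lead times, upstream capacities and monotone costs, including joint fixed costs, and we compare with the unrestricted optimal policy. If no unit can return to a store that it has left, sample-average approximation has gap $\tilde O(T/\sqrt N)$ for every $N$. On these networks the rate persists for censored data that cover the optimal policy, and an online learner able to stock each store fully has regret $\tilde O(T\sqrt K)$ over $K$ episodes. On every other network the minimax gap is $\Theta(\min\{T,T^{3/2}/\sqrt N\})$. The proof requires no special form of the optimal policy. It shows that the marginal value of shelf stock has expected total variation $O(T)$ along an optimal trajectory.

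## 1. Introduction

Most goods reach customers through a network of warehouses, transport lanes and stores. With independent demands, controlling such a network is a Markov decision process (MDP), and dynamic programming (DP) gives the optimal policy (Clark and Scarf 1960). In practice the demand laws must be estimated from a few past seasons, and a stockout hides the demand that it turned away.

For one store, the cost of this estimation is now well understood. Xie et al. (2024) showed that $N$ demand trajectories give a cost gap of $O(T/\sqrt N)$ over $T$ periods. Han et al. (2026) obtained the same leading rate from censored data, together with regret $\tilde O(T\sqrt K+T^3)$ over $K$ episodes. They and Qin et al. (2026) proved matching lower bounds. A general time-inhomogeneous MDP has rates $T^{3/2}/\sqrt N$ and $T^{3/2}\sqrt K$. Thus the number of seasons needed for a given per-period accuracy does not grow with $T$ for one store, while it grows linearly for a general MDP.

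These upper bounds rely on base-stock policies. Optimal policies have no such form in distribution networks or in lost-sales systems with lead times, and fixed costs also destroy convexity. Mixing arguments are unavailable too. Stock cannot be discarded and demand may vanish for long stretches, so one surplus unit can cost order $T$. This leaves two questions.

> *Question 1: On which supply networks can the optimal policy be learned at the single-store rate?*
>
> *Question 2: On those networks, does the rate survive demand censoring, offline and online?*

We show that one property of the graph decides the first question. Call a network *one-way* if a unit that leaves a store can never come back to it. Serial systems, distribution networks, multi-sourcing, joint replenishment, transshipment among warehouses and transfers from stores to outlets are all one-way. Two stores that transship to each other are not. Neither is a store that can return stock to its warehouse.

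### 1.1 Contributions

**A classification of all networks.** Fix a network $G$ and a bound $M$ on total stock. Following Han et al. (2026), measure a policy by its largest cost gap over initial states. Theorem 5.3 shows that the minimax gap from $N$ trajectories is

$$
\mathfrak M_G(T,N)=
\begin{cases}
\tilde\Theta\big(T/\sqrt N\big), & \text{if $G$ is one-way},\\[2pt]
\Theta\big(\min\{T,\;T^{3/2}/\sqrt N\}\big), & \text{otherwise}.
\end{cases}
$$

Plain sample-average approximation (SAA) attains both rates. The first has no burn-in term. Its constant is polynomial in $M$ and the size of $G$, although the state space can be exponentially large. The lower bounds use only linear costs.

**A cost decomposition over time intervals.** Theorem 3.4 bounds the effect of a model error by errors *summed over intervals of periods*, with total weight $O(T)$. Estimation errors cancel within an interval, which saves the factor $\sqrt T$. The decomposition charges only demand levels that sales reveal, so it also applies under censoring.

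**Optimal rates under censoring.** On a one-way network, a pessimistic policy has gap $\tilde O(T/\sqrt{\underline N})$ when each demand level used by the optimal policy has been revealed $\underline N$ times (Theorem 5.1). If each store can be fully stocked, an optimistic algorithm has regret $\tilde O(T\sqrt K)$ for every $K$ (Theorem 6.1). Neither rate can be improved beyond logarithms, even with uncensored data.

**Returns can hurt from an empty start.** The $T^{3/2}$ lower bound uses inherited stock. Theorem 7.2 gives a network with $J$ stores and one cycle on which the gap from an *empty* start is at least of order $TN^{-1/J}$ for long horizons.

| Setup | Work | System | Censored | Result |
|---|---|---|---|---|
| Offline | Xie et al. (2024) | one store | no | $O(T/\sqrt N)$ |
| | Han et al. (2026) | one store | yes | $\tilde O(T/\sqrt{\mathcal N^\star}+T^2/\mathcal N^\star)$ |
| | **This work** | every one-way network | yes | $\tilde\Theta(T/\sqrt{\underline N})$ |
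| | **This work** | every other network | no | $\Theta(\min\{T,T^{3/2}/\sqrt N\})$ |
| Online | Han et al. (2026) | one store | yes | $\tilde O(T\sqrt K+T^3)$ |
| | **This work** | every one-way network | yes | $\tilde\Theta(T\sqrt K)$ |
| | **This work** | every other network | either | $\Omega(\min\{TK,T^{3/2}\sqrt K\})$ |

*Table 1. Dependence on the horizon and sample size. The effective sample size $\mathcal N^\star$ of Han et al. averages coverage, while $\underline N$ takes its minimum.*

### 1.2 Other Related Works

**Data-driven inventory control.** Sample bounds for multi-period problems go back to Levi et al. (2007). They were extended to order capacities by Cheung and Simchi-Levi (2019) and to serial systems by Zhang et al. (2025). Online results with lead times or fixed costs usually compare with a parametric policy class (Yuan et al. 2021, Agrawal and Jia 2022, Amiri et al. 2026). We know of no earlier bound of order $T/\sqrt N$ against the optimal policy of a distribution network with arbitrary non-stationary demand.

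The closest work is Han et al. (2026). From it we take the ideas of tracking marginal values, localizing errors to revealed demand levels, and placing pessimism and optimism in the demand model. Following individual units through a network is classical (Muharremoglu and Tsitsiklis 2008).

**General reinforcement learning.** Inventory systems are MDPs with exogenous inputs (Wan et al. 2024). We use the simulation identity of Kearns and Singh (2002), and optimism and pessimism over a set of models as in Jaksch et al. (2010) and Uehara and Sun (2022). Our lower bounds use Assouad's method (Yu 1997). The rare-demand instance adapts the slow-transition MDP of Azar et al. (2013). Han et al. and Qin et al. use rare demand to show that *evaluating* inherited stock is hard. We show that a return route makes *deciding* hard.

## 2. Preliminaries

**Notations.** Let $[T]=\{1,\dots,T\}$. An interval is a set of consecutive periods, and $w(I)=\sum_{t\in I}w_t$. For a nonnegative vector, $|x|$ is the sum of its entries. The $j$-th unit vector is $\mathbf e_j$. For a sequence $g_1,\dots,g_T$, put $g_0=g_{T+1}=0$ and $\|g\|_{\rm BV}=\sum_{t=1}^{T+1}|g_t-g_{t-1}|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

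**Supply Networks.** A network $G$ is a directed graph on $n$ nodes and an outside supplier, which has no incoming arc. A nonempty set $\mathcal J$ of $J$ nodes are *stores*. A loop means that stock may wait at a node. Every node has an outgoing arc, and every store has a loop and is reachable from the supplier. A lead time is a path of nodes without loops. Different products use different nodes.

Let $\mathcal R(j)$ be the set of stores reachable from store $j$, including $j$. An arc is *upstream* if its tail is neither a store nor reachable from one.

**Definition 2.1.** $G$ is *one-way* if no store lies on a simple directed cycle of length at least two.

**Multi-Period Control.** Each period $t\in[T]$ proceeds as follows.

1. The state is an integer stock vector $x_t\ge0$ with $|x_t|\le M$.
2. The controller picks an integer flow $f_t\ge0$ whose outflow from each node $v$ is $x_{t,v}$. Flow out of the supplier is an order. The vector $y_t$ of inflows must satisfy $|y_t|\le M$, and the restriction of $f_t$ to upstream arcs must lie in a set $\mathcal K_t$. The flow costs $c_t(f_t)$.
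3. A demand vector $d_t$, supported on the stores, arrives. Unmet demand at store $j$ is lost at cost $b_{t,j}$ per unit. The next state is $x_{t+1}=(y_t-d_t)_+$.

Everything except the demand laws is known. We make three assumptions.

1. Each $c_t$ is coordinate-wise non-decreasing. After scaling, $0\le c_t\le1$ and $0\le b_{t,j}\le 1/M$.
2. Each $\mathcal K_t$ is closed under decreasing coordinates. We consider only states that admit a feasible flow, and assume that feasible flows lead to such states. Admitting a feasible flow does not depend on the stock at stores and is preserved when stock is removed.
3. The demands $d_{t,j}$ are independent integers with known bounds $0\le d_{t,j}\le\bar d_{t,j}\le M$. Section 7.1 allows dependence across stores.

The costs may include joint setups and nonlinear holding, shipping and overflow charges. The sets $\mathcal K_t$ may encode time-varying joint capacities. The model of Han et al. (2026) is the case $n=J=1$, with holding costs charged on the next period's loop and one extra period at the end.

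**Optimal Policy and Dynamic Programming.** A *model* $Q$ is a collection of demand laws as in assumption 3. The true model is $P$. For a *coordinate* $a=(j,m)\in\mathcal J\times[M]$, write

$$S^Q_{t,a}=Q(d_{t,j}\ge m),\qquad S_a^Q(I)=\sum_{t\in I}S^Q_{t,a}.$$

The probabilities that $d_{t,j}>0$ under $P,Q,Q'$ are denoted by $p_{t,j},q_{t,j},q'_{t,j}$.

Subtracting the policy-independent term $\sum_{t,j}b_{t,j}d_{t,j}$ replaces the lost-sales cost by a revenue $r_t(y,d)=\sum_jb_{t,j}\min\{y_j,d_j\}\in[0,1]$. Each period then has net cost in $[-1,1]$. Let $C_Q^\pi(x)$ be the expected total net cost of policy $\pi$ from $x$ under $Q$. Its minimum over all non-anticipating policies is $C_Q^\star(x)=V_1(x)$, where $V_{T+1}=0$ and

$$V_t(x)=\min_f\big\{c_t(f)+\mathbb E_QW_t(y,d_t)\big\},\qquad W_t(y,d)=-r_t(y,d)+V_{t+1}\big((y-d)_+\big).\tag{2.1}$$

A policy is *optimal for $Q$* if it picks a fixed minimizer in (2.1) at every period and state. Let $\pi^\star$ be optimal for $P$.

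**Data-Driven Policy Learning.** The gap of a policy is $\Delta(x;\pi)=C_P^\pi(x)-C_P^\star(x)\le 2T$. Uncensored data record the demands. Censored data record only $y_t$ and the sales $\min\{y_t,d_t\}$.

Offline, the learner receives $N$ episodes collected by an arbitrary adaptive rule. Online, it plays $\pi^1,\dots,\pi^K$ from initial states $x^1,\dots,x^K$, which may depend on the past. Its regret is $\mathrm{Regret}(K)=\sum_k\Delta(x^k;\pi^k)$.

Throughout, we set
$$B=M+n,\qquad \Gamma=J^2M^2B .$$

## 3. Cost Gap Decomposition on One-Way Networks

This section relates cost gaps to model errors. We first bound the value of shelf stock by the time needed to sell it. We then show that this value cannot oscillate much.

**Clearing times.** Define the deterministic quantities

$$L_j(t)=\sum_{s=t}^T\exp\Big(-\frac{p_j([t,s))}{4B}\Big),\qquad \Lambda_j(t)=\min_{i\in\mathcal R(j)}L_i(t).$$

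Thus $1\le\Lambda_j(t)\le L_j(t)\le T$. Roughly, $L_j(t)$ is the time that store $j$ needs to sell out, and $\Lambda_j(t)$ allows the stock to be forwarded first.

Call a model $Q$ *light* if $q_j(I)\le 2p_j(I)+1$ for all stores $j$ and intervals $I$. Call it *comparable* if, in addition, $p_j(I)\le2q_j(I)+1$. The true model is comparable.

**Lemma 3.1.** *Let $V$ be the value function of a comparable model, and let $t'\in\{t,t+1\}$. If $x'\le x$ differ only on a set $U$ of stores, then*
$$|V_{t'}(x)-V_{t'}(x')|\le 9\sum_{j\in U}\Lambda_j(t).$$

This bound can be of order $T$. The next lemma says that when it is large, sales and shipments are correspondingly rare. Let $\kappa_{t,j}$ indicate that $f_t$ is positive on some non-loop arc into or out of store $j$.

**Lemma 3.2.** *Let $Q'$ be light and let $j$ be a store.*

*(a) We have $\sum_tq'_{t,j}L_j(t)\le15BT$.*

*(b) If $G$ is one-way, every policy satisfies $\mathbb E_{Q'}\sum_t\kappa_{t,j}\Lambda_j(t)\le20JMBT$.*

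Both lemmas are proved in Appendix A. Part (b) is the only step in our upper bounds that uses the one-way property.

**Variation of marginal values.** For the rest of this section, $G$ is one-way, $Q$ is comparable with value function $V$, and $Q'$ is light. A policy $\pi$ that is optimal for $Q$ is run under $Q'$ from a state $x$. The symbol $\mathbb E$ refers to this trajectory. Put

$$\rho_t=1+\sum_i(q_{t,i}+q'_{t,i})L_i(t),\qquad\text{so that}\qquad\sum_t\rho_t\lesssim JBT\tag{3.1}$$

by Lemma 3.2(a). For an integer vector $z\ge0$ supported on the stores, define

$$\psi_t^z=V_{t+1}(y_t)-V_{t+1}\big((y_t-z)_+\big).$$

**Proposition 3.3.** $\ \mathbb E\|\psi^z\|_{\rm BV}\lesssim|\operatorname{supp}z|\,JMBT$.

*Proof.* Assume $z\ne0$ and let $\chi_t^z=V_t(x_t)-V_t((x_t-z)_+)$. We treat the two halves of a period separately.

*Sales.* The vectors $x_{t+1}\le y_t$ differ only at stores with positive demand, and so do $(x_{t+1}-z)_+\le(y_t-z)_+$. Lemma 3.1 gives

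$$\mathbb E|\chi^z_{t+1}-\psi^z_t|\le18\rho_t.\tag{3.2}$$

*Shipments.* Obtain $z'$ from $z$ by setting $z'_j=0$ whenever $\kappa_{t,j}=1$. At a store in the support of $z'$, all stock uses the loop and nothing else arrives. Reducing these loop flows therefore gives a feasible flow from $(x_t-z')_+$ to $(y_t-z')_+$ that costs at most $c_t(f_t)$. Since $f_t$ is optimal at $x_t$,

$$\chi_t^{z'}\ge\mathbb E_{d\sim Q_t}\big[W_t(y_t,d)-W_t((y_t-z')_+,d)\big]\ge\psi_t^{z'}-18\rho_t.$$

The last step uses $|\mathbb E_{d\sim Q_t}W_t(y,d)-V_{t+1}(y)|\le9\rho_t$, which follows from Lemma 3.1. The same lemma lets us pass from $z'$ back to $z$:

$$\psi_t^z-\chi_t^z\le18\rho_t+18\sum_{j\in\operatorname{supp}z}\kappa_{t,j}\Lambda_j(t).\tag{3.3}$$

Also $|\chi_1^z|\le9|\operatorname{supp}z|\,T$. Combining (3.1)–(3.3) with Lemma 3.2(b) yields

$$\mathbb E\sum_{t=1}^T(\psi_t^z-\psi^z_{t-1})_+\lesssim|\operatorname{supp}z|\,JMBT.$$

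Finally $\psi_0^z=\psi_T^z=0$, so the total variation is twice the upward variation. ∎

Inequality (3.3) is one-sided, and this is why no policy structure is needed. We never have to know what the optimal policy does in the reduced state.

**Theorem 3.4.** *There are weights $\nu_a(I)\ge0$, indexed by coordinates and intervals and determined by the trajectory, such that*

$$\big|C_{Q'}^\pi(x)-C_Q^\star(x)\big|\le\sum_a\mathbb E\sum_I\nu_a(I)\,\big|S_a^{Q'}(I)-S_a^Q(I)\big|.\tag{3.4}$$

*For every $a=(j,m)$ and $t$, they satisfy*

$$\sum_{I\ni t}\nu_a(I)\le10L_j(t)\mathbf 1\{y_{t,j}\ge m\},\qquad\mathbb E\sum_I\nu_a(I)\lesssim JMBT.\tag{3.5}$$

*Consequently,*

$$\sum_{a=(j,m)}\mathbb E\sum_I\nu_a(I)\big(1+p_j(I)\big)\lesssim\Gamma T.\tag{3.6}$$

*Proof.* Telescoping $V_t(x_t)$ and using (2.1) gives

$$C_{Q'}^\pi(x)-C_Q^\star(x)=\sum_t\mathbb E\big[\mathbb E_{d\sim Q'_t}W_t(y_t,d)-\mathbb E_{d\sim Q_t}W_t(y_t,d)\big].$$

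Order the stores and change their laws from $Q$ to $Q'$ one at a time. For $a=(j,m)$ define

$$g_{t,a}=\mathbb E_d\big[W_t(y_t,d+m\mathbf e_j)-W_t(y_t,d+(m-1)\mathbf e_j)\big],$$

where $d_j=0$, the earlier stores follow $Q'_t$, and the later stores follow $Q_t$. Summation by parts in $m$ gives

$$C_{Q'}^\pi(x)-C_Q^\star(x)=\sum_a\mathbb E\sum_t\big(S_{t,a}^{Q'}-S_{t,a}^Q\big)g_{t,a}.\tag{3.7}$$

If $y_{t,j}<m$, demands $m$ and $m-1$ produce the same sales, so $g_{t,a}=0$. Lemma 3.1 also gives

$$|g_{t,a}|\le10L_j(t),\qquad\Big|g_{t,a}-\big(\psi_t^{(m-1)\mathbf e_j}-\psi_t^{m\mathbf e_j}\big)\Big|\le18\rho_t.$$

Hence $\mathbb E\|g_{\cdot,a}\|_{\rm BV}\lesssim JMBT$ by Proposition 3.3 and (3.1).

Let $\nu_a(I)$ be the Lebesgue measure of the levels $v>0$ at which $I$ is a maximal interval of $\{t:g_{t,a}>v\}$ or of $\{t:g_{t,a}<-v\}$. The layer-cake formula gives

$$g_{\cdot,a}=\sum_I\pm\nu_a(I)\mathbf 1_I,\qquad\sum_{I\ni t}\nu_a(I)=|g_{t,a}|,\qquad\sum_I\nu_a(I)=\tfrac12\|g_{\cdot,a}\|_{\rm BV}.$$

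This proves (3.4) and (3.5). For (3.6), note that $\sum_I\nu_a(I)p_j(I)\le10\sum_tp_{t,j}L_j(t)\lesssim BT$, and sum over the $JM$ coordinates. ∎

## 4. Performance Bound with Convergence over Intervals

Theorem 3.4 gives a deterministic guarantee for any estimator whose errors are small over intervals.

**Corollary 4.1.** *Let $G$ be one-way. Suppose that for all $a=(j,m)$ and all intervals $I$,*

$$|S_a^Q(I)-S_a^P(I)|\le\epsilon\,\big(1+p_j(I)\big).\tag{4.1}$$

*Then every policy $\hat\pi$ that is optimal for $Q$ satisfies $\max_x\Delta(x;\hat\pi)\lesssim\Gamma T\epsilon$.*

*Proof.* We may assume $\epsilon\le1/2$. Then (4.1) with $m=1$ shows that $Q$ is comparable. Since $C_Q^\star\le C_Q^{\pi^\star}$,

$$\Delta(x;\hat\pi)\le\big[C_P^{\hat\pi}(x)-C_Q^\star(x)\big]+\big[C_Q^{\pi^\star}(x)-C_P^\star(x)\big].$$

Apply (3.4) and (3.6) to each bracket. ∎

For one store, Han et al. (2026) bound the gap by $O(T\epsilon+T^3\epsilon^2)$ when each period's CDF has error at most $\epsilon$. That reduction fails on networks. Consider one unit in a warehouse that costs 1 per period until it is sold, and two stores with demand probabilities $1/T$ and $1/T+\epsilon$. For $\epsilon\le1/T$, a model that swaps the stores loses order $T^2\epsilon$. Condition (4.1) rules out such persistent errors.

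To verify (4.1) we use the following form of the martingale Chernoff bound, proved in Appendix A.

**Lemma 4.2.** *Let $X_1,\dots,X_s\in\{0,1\}$ be adapted to a filtration $(\mathcal F_i)$. Put $Z=\sum_iX_i$ and $A=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For every $\ell>0$,*
$$\mathbb P\big(|\sqrt Z-\sqrt A|>\sqrt\ell\big)\le2(s+1)e^{-\ell}.$$

We also use an elementary fact. If $|\sqrt{s'}-\sqrt s|\le2\sqrt\eta$, $s\le p$ and $\eta\le1/64$, then

$$|s'-s|\le4\sqrt{p\eta}+4\eta\le3\sqrt\eta\,(1+p).\tag{4.2}$$

For $\delta\in(0,1)$, set $\ell=\log(4JMT^3N^3/\delta)$.

**Theorem 4.3.** *Let $G$ be one-way. Let $\hat P$ be the product of the empirical laws of the $d_{t,j}$ in $N$ uncensored trajectories, and let $\hat\pi$ be optimal for $\hat P$. With probability at least $1-\delta$,*

$$\max_x\Delta(x;\hat\pi)\lesssim\Gamma T\sqrt{\ell/N}.$$

*Proof.* The claim is trivial if $N<64\ell$. Otherwise, Lemma 4.2 and a union bound give $|S_a^{\hat P}(I)^{1/2}-S_a^P(I)^{1/2}|\le\sqrt{\ell/N}$ for all $a$ and $I$. Since $S_a^P(I)\le p_j(I)$, (4.2) gives (4.1) with $\epsilon=3\sqrt{\ell/N}$. ∎

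## 5. Offline Policy Learning via Interval Pessimism

We now turn to censored data. We build a confidence set from interval sums, analyze the pessimistic policy, and state the lower bounds that complete the classification.

### 5.1 Confidence Sets from Sales Data

For $a=(j,m)$, say that an episode *reveals* $(t,a)$ if $y_{t,j}\ge\min\{m,\bar d_{t,j}\}$. The learner then knows the indicator $\mathbf 1\{d_{t,j}\ge m\}$. Let $N_{t,a}$ be the number of episodes that reveal $(t,a)$.

For $h\in[N]$, keep the first $\min\{h,N_{t,a}\}$ revealed indicators of each period $t\in I$. Let $Z_{a,I,h}$ be their sum. Define

$$A^Q_{a,I,h}=\sum_{t\in I}\min\{h,N_{t,a}\}\,S^Q_{t,a},\qquad
\mathcal Q=\Big\{Q:\ \Big|\sqrt{A^Q_{a,I,h}}-\sqrt{Z_{a,I,h}}\Big|\le\sqrt\ell\ \text{ for all }a,I,h\Big\}.\tag{5.1}$$

Whether an indicator is kept is decided before its demand occurs. Lemma 4.2 therefore applies under adaptive logging, with $s\le NT$ and $A=A^P_{a,I,h}$. By a union bound, $P\in\mathcal Q$ with probability at least $1-\delta$, simultaneously for the sets built from the first $k$ episodes, $k\le N$.

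Suppose that $P,Q\in\mathcal Q$ and $64\ell\le h\le\min_{t\in I}N_{t,a}$. Then $A^Q_{a,I,h}=hS_a^Q(I)$, and likewise for $P$. By (4.2),

$$|S_a^Q(I)-S_a^P(I)|\le4\sqrt{\frac{p_j(I)\ell}{h}}+\frac{4\ell}h\le3\sqrt{\frac\ell h}\,\big(1+p_j(I)\big).\tag{5.2}$$

### 5.2 Sample Complexity under Censored Feedback

Fix an initial state $x$. Say that $\pi^\star$ *uses* $(t,(j,m))$ if, started from $x$, it has $y_{t,j}\ge m$ for some demand sequence within the known bounds. Let $\underline N$ be the smallest count $N_{t,a}$ over used pairs, or $N$ if there are none. The learner need not know $\underline N$, and other pairs need not be covered at all.

**Theorem 5.1.** *Let $G$ be one-way, and let $\hat\pi$ minimize $\max_{Q\in\mathcal Q}C_Q^\pi(x)$ over deterministic Markov policies. With probability at least $1-\delta$,*

$$\Delta(x;\hat\pi)\lesssim\Gamma T\sqrt{\ell/\underline N}.$$

*Proof.* Assume $P\in\mathcal Q$. We may also assume $h:=\underline N\ge64\ell$. By the choice of $\hat\pi$,

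$$\Delta(x;\hat\pi)\le\max_{Q\in\mathcal Q}C_Q^{\pi^\star}(x)-C_P^\star(x).$$

Fix $Q\in\mathcal Q$. Obtain $Q'$ from $Q$ by setting $d_{t,j}=0$ whenever $(t,(j,1))$ is not used. Those shelves are empty under $\pi^\star$, so $C_{Q'}^{\pi^\star}(x)=C_Q^{\pi^\star}(x)$. The model $Q'$ is light, because

$$h\,q'_j(I)\le A^Q_{(j,1),I,h}\le2A^P_{(j,1),I,h}+8\ell\le2h\,p_j(I)+h.$$

Apply Theorem 3.4 to $\pi^\star$, which is optimal for $P$, run under $Q'$. If $\nu_a(I)>0$, then (3.5) shows that $(t,a)$ is used for every $t\in I$. For such an interval, $S_a^{Q'}(I)=S_a^Q(I)$ and (5.2) holds. The result follows from (3.6). ∎

### 5.3 Sample Complexity Lower Bounds and the Dichotomy

**Theorem 5.2.** *Fix any network $G$, $M\ge1$, $T\ge2n$ and $N\ge1$. In each case below there are linear costs and an initial state $x$ such that every learner given $N$ uncensored trajectories obeys the stated bound.*

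*(a) For every $G$, $\ \sup_P\mathbb E\,\Delta(x;\hat\pi)\gtrsim T/(n\sqrt N)$.*

*(b) If $G$ is not one-way, $\ \sup_P\mathbb E\,\Delta(x;\hat\pi)\gtrsim (T/n)\min\{1,\sqrt{T/N}\}$.*

The proof is in Appendix B. In part (b), stock left unsold costs order $T$, and each selling opportunity succeeds with probability about $1/T$. The cycle lets the controller accept or skip each opportunity separately. It must therefore estimate each small probability, and accuracy over intervals no longer suffices.

For fixed $G$ and $M$, let

$$\mathfrak M_G(T,N)=\sup\,\inf_{\hat\pi}\,\sup_P\ \mathbb E\max_x\Delta(x;\hat\pi).$$

The outer supremum is over the known costs, constraints and demand bounds. The infimum is over learners given $N$ uncensored trajectories.

**Theorem 5.3.** *Let $T\ge2n$ and $N\ge1$. With constants depending only on $n$ and $M$,*

$$\mathfrak M_G(T,N)=\tilde\Theta(T/\sqrt N)\ \text{ if $G$ is one-way},\qquad\mathfrak M_G(T,N)=\Theta\big(\min\{T,T^{3/2}/\sqrt N\}\big)\ \text{ otherwise}.$$

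*Proof.* Theorem 5.2 gives both lower bounds. Theorem 4.3 with $\delta=1/(2N)$ gives the first upper bound.

The second upper bound is the standard argument for product distributions (see Guo et al. 2021). The squared Hellinger distance between $P_{t,j}$ and $\hat P_{t,j}$ is at most their $\chi^2$-divergence, whose mean is at most $M/N$. Squared Hellinger distance is subadditive over products, so $\mathbb E\,d_{\rm TV}(P,\hat P)\le\sqrt{JMT/N}$. Total net cost lies in $[-T,T]$. Hence SAA has expected gap at most $4T\sqrt{JMT/N}$ on every network. ∎

## 6. Online Policy Design via Interval Optimism

Online, the learner generates its own coverage. We assume that it can keep any one store fully stocked if it is willing to pay for this.

**Probing assumption.** For each store $j$ and each initial state that can occur, a known policy has $y_{t,j}\ge\bar d_{t,j}$ for all $t$, whatever the demands.

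For one store without lead time, ordering up to $M$ suffices. As a second example, take an uncapacitated distribution network whose stores ship nothing, with demands at most $\bar d$ and none before period $n$. If the initial stock is at most $M-n\bar d$, it suffices to send $n\bar d$ fresh units to $j$ and reorder each one when it is sold.

**Algorithm 1.** Set $\ell=\log(4JMT^3K^4)$ and $K_0=\lceil\sqrt K+64\ell\rceil$.

1. Run the probing policy of each store for $K_0$ episodes.
2. Before each later episode $k$, build the set $\mathcal Q_k$ of (5.1) from all earlier episodes, with $h\in[K]$.
3. Choose $Q^k\in\arg\min_{Q\in\mathcal Q_k}C_Q^\star(x^k)$ and play a policy that is optimal for $Q^k$. If $\mathcal Q_k$ is empty, play any policy.

### 6.1 Regret Analysis Through Coverage of Intervals

Han et al. (2026) control coverage through base-stock levels that decrease across episodes. Network policies have no such order. We use instead that every interval charged in (3.4) is revealed in full by the episode that is charged for it.

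**Theorem 6.1.** *Let $G$ be one-way and let the probing assumption hold. For all $T$ and $K$, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\lesssim\Gamma\,\ell^2\,T\sqrt K.$$

*Proof.* Probing costs at most $2TJK_0$. The event that $P\notin\mathcal Q_k$ for some $k$ has probability at most $1/K$ and contributes at most $2T$.

Fix a later episode $k$ with $P\in\mathcal Q_k$. Let $\mathbb E_k$ denote expectation given the history at its start. All counts are at least $K_0\ge64\ell$, so $Q^k$ is comparable by (5.2). Optimism and Theorem 3.4 give

$$\Delta(x^k;\pi^k)\le C_P^{\pi^k}(x^k)-C_{Q^k}^\star(x^k)\le\sum_a\mathbb E_k\sum_I\nu_a^k(I)\,\big|S_a^{Q^k}(I)-S_a^P(I)\big|.\tag{6.1}$$

Fix $a=(j,m)$, and let $D$ range over the dyadic intervals contained in $[T]$. Each period lies in at most $\ell$ of them. Each interval is a disjoint union of at most $2\ell$ of them. Let $N_D^k\ge\sqrt K$ be the smallest count of $a$ on $D$ before episode $k$. By (5.2) and the AM–GM inequality,

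$$\big|S_a^{Q^k}(D)-S_a^P(D)\big|\le\frac{6\ell}{\sqrt K}+\frac{2\sqrt K\,p_j(D)}{N_D^k}.$$

Let $O_D^k$ indicate that $y^k_{t,j}\ge m$ for all $t\in D$. Put $\omega(D)=\sum_{t\in D}p_{t,j}L_j(t)$. By (3.5),

$$p_j(D)\sum_{I\supseteq D}\nu_a^k(I)\le10\,O_D^k\,p_j(D)\min_{t\in D}L_j(t)\le10\,O_D^k\,\omega(D).$$

Split each $I$ in (6.1) into dyadic intervals. The term for $a$ is then at most

$$\frac{12\ell^2}{\sqrt K}\,\mathbb E_k\sum_I\nu_a^k(I)+20\sqrt K\sum_D\omega(D)\,\mathbb E_k\frac{O_D^k}{N_D^k}.$$

By (3.5), the first part sums over $k$ to $O(JMBT\ell^2\sqrt K)$.

For the second part, $O_D^k=1$ implies $N_D^{k+1}=N_D^k+1$. Hence $\sum_kO_D^k/N_D^k\le1+\log K\le\ell$ on every sample path. Lemma 3.2(a) gives $\sum_D\omega(D)\le15\ell BT$. The second part therefore sums in expectation to $O(BT\ell^2\sqrt K)$. Summing over the $JM$ coordinates completes the proof. ∎

### 6.2 Regret Lower Bounds

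**Theorem 6.2.** *Let $T\ge2n$. On every network there are instances, with a fixed initial state and satisfying the probing assumption, on which every learner has worst-case expected regret $\gtrsim T\sqrt K/n$. If $G$ is not one-way, the bound improves to $\gtrsim\min\{TK,T^{3/2}\sqrt K\}/n$. Both bounds hold with uncensored feedback.*

The proof is in Appendix B. The second bound matches the general MDP rate. Zhang et al. (2024) give an algorithm with regret $\tilde O(\min\{TK,\sqrt{SAT^3K}\})$ for MDPs with $S$ states, $A$ actions, rewards in $[0,1]$ and a fixed initial law. It applies here because sales reveal both the transition and the net cost.

## 7. Discussion of Correlated Stores and Empty Starts

### 7.1 Extension to Correlated Stores

Now let each vector $d_t$ have an arbitrary joint law, keeping independence across periods. Take as coordinates the integer vectors $a\ge0$ on the stores with $1\le|a|\le M$, and set $S^Q_{t,a}=Q(d_t\ge a)$. Replace each condition $y_{t,j}\ge m$ by $y_t\ge a$. An episode reveals $(t,a)$ if $y_t\ge\min\{a,\bar d_t\}$. SAA uses the empirical joint law of each period.

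**Proposition 7.1.** *Theorems 4.3, 5.1 and 6.1 remain true with $\Gamma=(2M+2)^JJ^2MB$, and with $JM$ replaced by $(M+1)^J$ inside $\ell$. For Theorem 6.1, assume that one policy probes all stores at once.*

*Proof.* Lemmas 3.1 and 3.2 and Proposition 3.3 do not use independence across stores. Möbius inversion on a product of chains gives (3.7) with

$$g_{t,a}=\sum_{U\subseteq\operatorname{supp}a}(-1)^{|U|}W_t(y_t,a-\mathbf 1_U).$$

Pair the terms that differ only at a store $j\in\operatorname{supp}a$. This shows that $g_{t,a}=0$ if $y_{t,j}<a_j$, and that $|g_{t,a}|\le10\cdot2^JL_j(t)$.

Up to revenue terms of total size $2^J$, the weight $g_{t,a}$ is a signed sum of at most $2^J$ terms $\psi_t^{a-\mathbf 1_U}$. Hence $\mathbb E\|g_{\cdot,a}\|_{\rm BV}\lesssim2^JJ^2MBT$.

Attach to each $a$ one store $j$ in its support, so that $S_a^P(I)\le p_j(I)$. There are at most $(M+1)^J$ coordinates, and the remaining steps are unchanged. ∎

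Thus the dichotomy in $T$ and $N$ is unaffected by correlation across stores, though our constant becomes exponential in $J$.

### 7.2 Returns from an Empty Start

One might hope that returns are harmless when the system starts empty, since a good policy avoids stock that is expensive to clear. However, it may accept a rare failure to sell. A chain of outlets can collect such failures until slow-moving stock is present with constant probability.

Let $G_J$ be the path from the supplier through stores $1,\dots,J$, together with a backroom joined to store $J$ in both directions.

**Theorem 7.2.** *Let $J\ge2$, $M\ge1$ and $T\ge3^{J+1}JN$. There are linear costs on $G_J$ for which every learner given $N$ uncensored trajectories has*

$$\sup_P\mathbb E\,\Delta(0;\hat\pi)\gtrsim\frac{16^{-J}}{J}\,TN^{-1/J}.$$

The proof is in Appendix B. Over long horizons, per-period accuracy $\varepsilon$ therefore needs at least order $\varepsilon^{-J}$ trajectories. Without the backroom the network is one-way, and $\tilde O(\varepsilon^{-2})$ trajectories suffice. We do not determine the exact empty-start rate for networks with returns.

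### 7.3 Limitations

Our results are statistical. They assume exact planning, which is expensive on large networks. We have not optimized $\Gamma$. For one store, the leading term of Han et al. (2026) is smaller by a factor of order $M^3$, and their coverage condition is weaker. Assembly, backlogging and hard shelf capacities are outside our model.

## Appendix A. Proof of Results in Sections 3 and 4

### A.1 Proof of Lemma 3.1

**Step 1: removing stock.** We show by backward induction that

$$V_t(x')\le V_t(x)+|x-x'|/M\qquad\text{whenever }x'\le x.\tag{A.1}$$

Let $f$ be optimal at $x$, with inflow $y$. Choose a flow $f'\le f$ out of $x'$ with the same orders. It is feasible and costs no more than $f$. Its inflow $y'\le y$ satisfies $|y-y'|=|x-x'|$.

For a given demand, suppose that $y'$ sells $s$ fewer units than $y$. It loses revenue at most $s/M$. The next states are ordered and differ by $|x-x'|-s$ units. The induction hypothesis gives (A.1).

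**Step 2: adding stock.** By changing one store at a time, we may assume $x=x'+k\mathbf e_j$ with $k\ge1$, and $t'\le T$. By (A.1), it remains to show that $V_{t'}(x)-V_{t'}(x')\le9L_i(t)$ for each $i\in\mathcal R(j)$.

Run an optimal *reference system* from $x'$. Control a second system from $x$, facing the same demands, as follows.

- It places no orders.
- Its $k$ extra units take a shortest path to $i$ and wait there. At any store they are sold last.
- Its other units follow a sub-flow of the reference flow. This is possible because, by induction, their stock vector never exceeds the reference stock.

These flows are feasible. The extra units use no upstream arc, and total stock never increases.

Let $\tau$ be the period in which the last extra unit is sold, or $T$ if there is no such period. After $\tau$, the second system acts optimally. If $\tau<T$, its stock is then at most the reference stock, so (A.1) applies. Net costs differ by at most 2 per period, and so

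$$V_{t'}(x)-V_{t'}(x')\le2\,\mathbb E_Q[\tau-t'+1]+1.$$

From period $t+n$ on, all unsold extra units are at $i$. While one remains, every period with positive demand at $i$ removes at least one of the system's at most $M$ units. Let $X$ count the periods in $[t,s)$ with positive demand at $i$. Then $\tau\ge s$ implies $X\le n+M=B$. By independence and comparability,

$$Q(\tau\ge s)\le e\,\mathbb E_Qe^{-X/B}\le e\cdot\exp\Big(-\frac{q_i([t,s))}{2B}\Big)\le4\exp\Big(-\frac{p_i([t,s))}{4B}\Big).$$

Summing over $s$ gives $\mathbb E_Q[\tau-t'+1]\le4L_i(t)$. Since $L_i(t)\ge1$, the lemma follows. ∎

### A.2 Proof of Lemma 3.2

We first show that, for any store $i$ and deterministic numbers $w_t\ge0$,

$$w([u,s])\le A\big(1+p_i([u,s))\big)\ \text{ for all }u\le s\quad\Longrightarrow\quad\sum_tw_tL_i(t)\le5ABT.\tag{A.2}$$

Put $\alpha=1/(4B)$ and fix $s$. For $v\ge0$, the set $\{t\le s:p_i([t,s))\le v\}$ is an interval $[u,s]$ of weight at most $A(1+v)$. Therefore

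$$\sum_{t\le s}w_te^{-\alpha p_i([t,s))}\le\int_0^\infty\alpha e^{-\alpha v}A(1+v)\,dv\le5AB.$$

Summing over $s$ proves (A.2). Part (a) follows with $w_t=q'_{t,j}$ and $A=3$.

For part (b), label the units and follow them through the flows and sales in any consistent way. Since $G$ is one-way, each unit enters $j$ at most once and leaves it at most once. Give each unit that visits $j$ a *destination* in $\mathcal R(j)$. This is the store where it is sold, or $j$ if it is never sold. Let $w_t^i$ be the expected number of units with destination $i$ that enter or leave $j$ in period $t$.

Consider a unit with destination $i$ that enters or leaves $j$ during $[u,s]$. Either it is sold at $i$ during $[u,s)$, or it is among the at most $M$ units of $y_s$. Hence

$$w^i([u,s])\le2\big(M+Mq'_i([u,s))\big)\le4M\big(1+p_i([u,s))\big).$$

By (A.2),
$$\mathbb E_{Q'}\sum_t\kappa_{t,j}\Lambda_j(t)\le\sum_{i\in\mathcal R(j)}\sum_tw_t^iL_i(t)\le20JMBT.\qquad∎$$

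### A.3 Proof of Lemma 4.2

For every real $\lambda$, we have $\mathbb E\exp(\lambda Z-(e^\lambda-1)A)\le1$. Fix an integer $z\ge1$ and a number $w>0$ with $|\sqrt w-\sqrt z|=\sqrt\ell$. Take $e^\lambda=\sqrt{z/w}$.

Consider the event that $Z=z$ and $w$ lies between $z$ and $A$. Using $\log u\ge1-1/u$, the exponent on this event is at least

$$\lambda z-(e^\lambda-1)w\ge z-2\sqrt{zw}+w=\ell.$$

So the event has probability at most $e^{-\ell}$. Letting $\lambda\to-\infty$ gives the same bound for $\{Z=0,A\ge\ell\}$. A union bound over $z\le s$ and the at most two choices of $w$ finishes the proof. ∎

## Appendix B. Proof of Lower Bound Results

In all constructions, demands equal $0$ or $M$, and we call $M$ units a *lot*. Costs are linear in $y_t$, and there are no upstream constraints. Costs, revenues and demand bounds that are not mentioned are zero.

The models are indexed by $\sigma\in\{\pm1\}^H$. The sign $\sigma_i$ affects only one demand, called *trial $i$*, which equals $M$ with probability $\theta(1+\epsilon\sigma_i)$. Here $\theta\le1/2$. Let $Y_i\in[0,1]$ be the shelf stock, in lots, that faces trial $i$.

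**Lemma B.1.** *Let $0<\beta\le1$ and $\epsilon=(\beta/6)\min\{1,(N\theta)^{-1/2}\}$. Suppose that, for constants $C_0$ and $\gamma>0$, every policy satisfies*

$$C_\sigma^\pi(x)\ge C_0-\gamma\epsilon\sum_i\sigma_i\,\mathbb EY_i.\tag{B.1}$$

*Suppose also that for each $\sigma$ some policy attains equality, with $Y_i=0$ when $\sigma_i=-1$ and $\mathbb EY_i\ge\beta$ when $\sigma_i=1$. Then, for uniformly random $\sigma$, every learner with at most $N$ uncensored trajectories has expected gap at least $\gamma\epsilon\beta H/4$.*

*Proof.* The average optimal cost is at most $C_0-\gamma\epsilon\beta H/2$.

The learner fixes $Y_i$ before the demand of trial $i$. Given the other signs, $Y_i$ depends on $\sigma_i$ only through the samples of that trial. The two laws of one sample have Kullback–Leibler divergence at most $16\theta\epsilon^2$. By Pinsker's inequality, the laws of $N$ samples are within total variation distance $\epsilon\sqrt{8N\theta}\le\beta/2$. Thus $\mathbb E[\sigma_iY_i]\le\beta/4$, and (B.1) gives the claim. ∎

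### B.1 Proof of Theorems 5.2 and 6.2

Let $H=\lfloor T/(2n)\rfloor$. Stock ordered in period $t$ can be at any given store by period $t+n-1$.

**Part (a).** We alternate trials and resets, as in Han et al. (2026) and Qin et al. (2026). Start empty and fix a store. Trial $i$ occurs there in period $(2i-1)n$, with $\theta=1/2$, shelf cost $1/2$ per lot and revenue 1 per lot. In period $2in$, the demand is surely $M$.

The expected net cost of trial $i$ is $-\epsilon\sigma_i\mathbb EY_i/2$. So (B.1) is an equality with $C_0=0$ and $\gamma=1/2$. A policy that knows $\sigma$ can achieve $Y_i=\mathbf 1\{\sigma_i=1\}$, so $\beta=1$. Lemma B.1 gives a gap $\gtrsim T/(n\sqrt N)$.

**Part (b).** Let store $j$ lie on a simple cycle, whose length is between 2 and $n$. Start with one lot at $j$, and put $\lambda=\lfloor T/2\rfloor$. Trial $i$ occurs at $j$ in period $in$, with $\theta=1/T$ and shelf cost $\theta\lambda$ per lot. In each of the last $\lambda$ periods, stock anywhere costs 1 per lot.

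The expected stock after the last trial is at least $1-\sum_i\theta(1+\epsilon\sigma_i)\mathbb EY_i$ lots, and it never decreases afterwards. Therefore

$$C_\sigma^\pi(x)\ge\theta\lambda\sum_i\mathbb EY_i+\lambda\Big(1-\sum_i\theta(1+\epsilon\sigma_i)\mathbb EY_i\Big)=\lambda-\theta\lambda\epsilon\sum_i\sigma_i\mathbb EY_i,$$

with equality if nothing is ordered. This is (B.1) with $\gamma=\theta\lambda\ge1/3$.

A policy that knows $\sigma$ keeps the lot at $j$, except that it sends the lot around the cycle at each trial with $\sigma_i=-1$. The lot is back before the next trial. It remains unsold with probability at least $1-2\theta H\ge1/2$, so $\beta=1/2$. Lemma B.1 gives a gap $\gtrsim(T/n)\min\{1,\sqrt{T/N}\}$.

**Regret.** In both constructions, demand occurs at one store and only at multiples of $n$. Keeping total stock at $M$ and sending it to that store is therefore a probing policy. Take $N=K$. Each episode's policy is computed from fewer than $K$ trajectories, so Lemma B.1 applies to every episode under the same prior. Summing proves Theorem 6.2. ∎

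### B.2 Proof of Theorem 7.2

**Construction.** Put $R=\lceil N^{1/J}\rceil+1\le3N^{1/J}$.

For $r<J$, an *$r$-phase* is one demand period followed by $R^r$ penalty periods. In the demand period, store $r$ has demand $M$ with probability $1-\phi_r$, where $\phi_1=1/(R+1)$ and $\phi_r=1/R$ for $r\ge2$. Sales earn 1 per lot if $r=1$. In a penalty period, stock at store $r$ costs 1 per lot.

A *$J$-phase* begins with $R^J$ trials at store $J$, each followed by an idle period. The trials have $\theta=R^{-J}/4$ and shelf cost $\theta R^{J-1}$ per lot. Then come $R^{J-1}$ penalty periods, in which stock at store $J$ or in the backroom costs 1 per lot. In the last of these, store $J$ surely has demand $M$.

A *1-round* is a 1-phase. For $r\ge2$, an *$r$-round* is $R$ consecutive $(r-1)$-rounds followed by an $r$-phase. By induction, an $r$-round lasts at most $2rR^r$ periods for $r<J$, and a $J$-round lasts at most $3JR^J\le T$ periods. Fill the horizon with $\lfloor T/(3JR^J)\rfloor$ $J$-rounds, followed by idle periods. The number of trials is $H\ge T/(6J)$.

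**A bound for every policy.** Define a price $\lambda_t(r)$ at store $r$ as follows.

- It is 0 during $s$-phases with $s>r$, and after the last round.
- In the penalty periods of an $r$-phase, it is the number of penalty periods left, including the current one.
- At all other times it is $R^{r-1}$ if $r\ge2$, and 0 if $r=1$.

The backroom has the price of store $J$. Let $\Phi_t(x)=\sum_v\lambda_t(v)x_v/M$. Prices are nonnegative and do not decrease along arcs, so

$$\Phi_t(y_t)\ge\Phi_t(x_t).\tag{B.2}$$

With $\gamma=\theta R^{J-1}=1/(4R)$, we also have

$$\mathbb E\big[c_t-r_t+\Phi_{t+1}(x_{t+1})\mid y_t\big]\ge\Phi_t(y_t)-\gamma\epsilon\sum_i\sigma_iY_i\mathbf 1\{\text{trial $i$ is in period $t$}\}.\tag{B.3}$$

By linearity, it suffices to check (B.3) for one lot at one node, say store $r$. The backroom behaves as store $J$ without demand or shelf cost.

- During an $s$-phase with $s>r$, the price is zero and the lot earns nothing.
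- During an $s$-phase with $s<r$, the price is unchanged in the next period, because the next phase is a 1-phase or an $(s+1)$-phase. The price of store $J$ is also unchanged after each idle period of a $J$-phase.
- In the demand period of an $r$-phase, equality holds. Indeed $\phi_rR^r=R^{r-1}$ for $r\ge2$, and $-(1-\phi_1)+\phi_1R=0$.
- In a penalty period of an $r$-phase, the lot pays 1 and its price falls by at most 1.
- In a trial, a lot at store $J$ gives $\theta R^{J-1}+(1-\theta(1+\epsilon\sigma_i))R^{J-1}=R^{J-1}-\gamma\epsilon\sigma_i$.

Summing (B.2) and (B.3) from the empty state gives (B.1) with $C_0=0$.

**A policy attaining equality.** Order one lot in the demand period of a 1-phase whenever the system is empty. For $r<J$, move a lot that is unsold in the demand period of an $r$-phase from store $r$ to store $r+1$ in the next period. Both prices then equal $R^r$. At a trial with $\sigma_i=-1$, move the lot to the backroom and return it in the following idle period. Otherwise wait. This policy has equality in (B.2) and (B.3), and it ends each $J$-round empty.

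Let $\beta_r$ be the probability that an $r$-round started empty has a lot at store $r$ when its $r$-phase begins, with $\beta_1=1$ counting the new order. For $r<J$, such a round passes a lot to store $r+1$ with probability $\beta_r\phi_r\ge\beta_r/(2R)$. Otherwise it ends empty. A lot that is passed on waits until the next $(r+1)$-phase. Hence

$$\beta_{r+1}\ge1-\Big(1-\frac{\beta_r}{2R}\Big)^R\ge\frac{\beta_r}4.$$

A lot survives all trials of a $J$-phase with probability at least $1-2\theta R^J=1/2$. So Lemma B.1 applies with $\beta=4^{-J}$. Since $N\theta\le1$, we have $\epsilon=\beta/6$. The gap is at least

$$\frac{\gamma\epsilon\beta H}{4}\gtrsim\frac{16^{-J}T}{JR}\gtrsim\frac{16^{-J}}{J}\,TN^{-1/J}.\qquad∎$$
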